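# Greedy Step Sizes for Constrained Least-Squares: A Threshold at Restricted Condition Number Two and an Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Golbabaee and Davies asked for a theory of the large step sizes that a constraint set permits in gradient projection with a general data matrix. We give worst-case answers in terms of $\kappa$, the condition number of the Hessian on the tangent cone at the solution. If $\kappa<2$, a fixed greedy step contracts the error by the factor $\kappa-1$, whatever the global condition number $L/\mu$. If $\kappa$ may exceed $2$ by any amount, no choice of step sizes and of momentum parameters in $[0,1]$ halves the error within a number of iterations independent of $L/\mu$ and the dimension. Without momentum and with exact gradients, even step sizes chosen with full knowledge of the problem can need $\big(\log(L/\mu)/(\kappa\log\kappa)\big)^{\Omega(\kappa)}$ iterations, provided $\kappa$ exceeds an absolute constant and $\log(L/\mu)\ge2\kappa\log\kappa$. On the same problems, averaging each projected point with the current iterate halves the error in $O(\kappa)$ iterations.

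## 1. Introduction

Large regression and imaging problems are often solved under a convex constraint that encodes sparsity, low rank or other structure. The constraint reduces the amount of data needed. It may also reduce computation: every feasible error lies in the tangent cone at the solution, and the data matrix can be far better conditioned on this cone than on the whole space.

Two lines of work study the step sizes that might realize this gain. The first uses restricted curvature. Agarwal, Negahban and Wainwright (2012) prove fast convergence up to a tolerance, assuming curvature bounds on all differences of feasible points. Oymak, Recht and Soltanolkotabi (2015) bound the rate by a bilinear form on the tangent cone. For random data matrices they show that *greedy* steps, much longer than $1/L$, converge quickly and that short fixed steps do not. Tang, Golbabaee and Davies (2017b) extend this analysis to Gaussian sketches of a general matrix, with a rate that still involves the global Lipschitz constant $L$.

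The second line designs step-size schedules. Occasional long steps accelerate projected gradient descent (Bok & Altschuler, 2025), and there are now lower bounds on such acceleration for gradient descent (Ma & Chen, 2026; Ye & Liu, 2026). Closest to our lower bounds, Goujaud, Taylor and Dieuleveut (2022) study possibly nonsmooth convex functions with a quadratic upper bound at the minimizer. They show that the last subgradient iterate is slower than the averaged one, and that exact line search can fail. In these lower bounds the hard function is chosen after the schedule or rule.

We take up a question raised with the Gradient Projection Iterative Sketch (GPIS) of Tang, Golbabaee and Davies (2017a). Their outer-loop rate improves with the constraint set, while their inner-loop rate depends on $L$. They observe that line search takes longer steps when the solution is sparser, and they ask for an analysis of greedy steps, with sketched or full gradients, on general matrices. We determine when step sizes can remove the dependence on $L$. Each of our hard problems is fixed first and defeats all admissible step sizes at once.

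### 1.1. Main Contributions

- **A threshold at restricted condition number two.** For $\kappa<2$ a fixed greedy step gives the rate $\kappa-1$ (Theorem 1). Above $2$, every choice of step sizes and of momentum in $[0,1]$ can be stalled for arbitrarily long (Theorem 2). The same threshold holds for GPIS with sufficiently accurate sketches.

- **A tight bound for descent methods.** Above the threshold, span methods that stay in the initial sublevel set need $\Omega(\sqrt{L/\mu})$ iterations in the worst case (Theorem 3). This covers gradient projection with any monotone line search.

- **An exponential lower bound for arbitrary step sizes.** Without momentum, gradient projection can need $2^{\Omega(\kappa)}$ iterations when $\log(L/\mu)=O(\kappa\log\kappa)$ (Theorem 4). Hence no step-size rule has complexity polynomial in $\kappa$ and $\log(L/\mu)$.

### 1.2. Background

Let $A\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, and let $\mathcal K$ be closed and convex. We consider
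$$x^\star\in\arg\min_{x\in\mathcal K}\Big\{f(x):=\tfrac12\|y-Ax\|^2\Big\},$$
and write $F=f-f(x^\star)$. A *problem* consists of $A$, $y$, $\mathcal K$ and a starting point $x_0\in\mathcal K$. It is *consistent* if $y=Ax^\star$. Projected gradient descent (PGD) is
$$x_{i+1}=\mathcal P_{\mathcal K}\big(x_i-\eta_i\nabla f(x_i)\big),\qquad \eta_i>0. \tag{1}$$

The Iterative Hessian Sketch (Pilanci & Wainwright, 2016) computes a full gradient at an anchor point and replaces $A^TA$ by $A^TS^TSA/m$, where $S\in\mathbb R^{m\times n}$. GPIS applies PGD to each such model. Acc-GPIS adds Nesterov momentum.

## 2. Gradient Projection with Arbitrary Step Sizes

These methods are all cases of one iteration. With $x_{-1}=x_0$, let
$$z_i=x_i+\beta_i(x_i-x_{i-1}),\qquad x_{i+1}=\mathcal P_{\mathcal K}\Big(z_i-\eta_i\big[\nabla f(z_i)+E_i(z_i-a_i)\big]\Big). \tag{2}$$
Here $\eta_i>0$, $\beta_i\in[0,1]$, $a_i\in\mathcal K$ and $E_i=A^T(S_i^TS_i/m-I)A$. In GPIS and Acc-GPIS, $a_i$ is the first point of the current outer loop, and our $\eta_i$ is $m$ times the original step size. On a consistent problem, their optional classical-sketch phase is the case $a_i=x^\star$. A restart sets $\beta_i=0$, and exact gradients correspond to $E_i=0$.

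We also consider *span methods*, whose iterates satisfy
$$x_{i+1}=\mathcal P_{\mathcal K}(p_i),\qquad p_i\in x_0+\operatorname{span}\{x_j-x_0,\ \nabla f(x_j):j\le i\}. \tag{3}$$
Since $\nabla f$ is affine, these include (2) with exact gradients. Trial points rejected by a line search are not counted as iterates.

For comparison we use the averaged iteration
$$x_{i+1}=(1-\omega)x_i+\omega\,\mathcal P_{\mathcal K}\big(x_i-\eta\nabla f(x_i)\big). \tag{4}$$
A long projected step followed by averaging is a known device; see, for example, Allen-Zhu et al. (2017).

## 3. Convergence Analysis

### 3.1. General Theory

**Definition 1.** Let $L$ and $\mu$ be the largest and smallest eigenvalues of $A^TA$. Let $\mathcal C$ be the closed convex cone generated by $\mathcal K-x^\star$. Let $L_c$ and $\mu_c$ be the maximum and minimum of $\|Av\|^2$ over unit vectors $v\in\mathcal C$. We assume $\mu_c>0$ and call $\kappa=L_c/\mu_c$ the *restricted condition number*.

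**Definition 2.** The *halving time* of a run is the first $i$ with $\|x_i-x^\star\|\le\frac12\|x_0-x^\star\|$.

Throughout, $C$ denotes an absolute constant. All proofs are in Section 6.

**Theorem 1** (Greedy steps). *Let $\eta=1/\mu_c$.*

*(a) If $\kappa<2$, then PGD with the fixed step $\eta$ satisfies*
$$\|x_{i+1}-x^\star\|\le(\kappa-1)\|x_i-x^\star\|,\qquad F(x_{i+1})\le(\kappa-1)^2F(x_i).$$

*(b) For every $\kappa$, iteration (4) with $\omega=1/(6\kappa)$ satisfies $F(x_{i+1})\le\big(1-\frac1{6\kappa}\big)F(x_i)$.*

The first inequality combines the argument of Oymak et al. (2015) with convexity of the cone. Section 4 shows that it can hold with equality. The number $2$ also appears in a sufficient condition for hard thresholding (Garg & Khandekar, 2009), where the projection is nonconvex. For convex sets one might expect a shorter step to handle larger $\kappa$. The next theorem rules this out.

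To allow for sketches, define the *distortion* of $S$ on a cone $\Omega$ by
$$D(S,\Omega)=\sup\big\{\,\big|\|Sv\|^2/m-1\big|:\ v\in\Omega,\ \|v\|=1\big\}.$$

**Theorem 2** (The threshold is sharp). *Let $0<\delta\le1$ and let $N\ge1$ be an integer. There is a consistent problem over a polytope, with $\kappa\le2+\delta$ and $d=1+\lceil8N/\delta\rceil$, on which every run of (2) satisfying*
$$D(S_i,\operatorname{range}A)\le\frac{\delta}{56\sqrt d}\qquad(i<N)$$
*has halving time greater than $N$. In particular, this holds with exact gradients.*

In this construction $L/\mu$ is at least exponential in $N$, which leaves open a logarithmic dependence on $L/\mu$. The next two theorems exclude that possibility for two classes of methods.

**Theorem 3** (Descent methods). *Let $0<\delta\le1$ and let $N\ge1$ be an integer. There is a consistent problem with $\kappa\le2+\delta$ and $L/\mu\le CN^2/\delta^3$ on which every run of (3) satisfying $f(x_i)\le f(x_0)$ for all $i\le N$ has halving time greater than $N$.*

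For fixed $\delta$ this is tight. FISTA with step $1/L$ has halving time $O(\sqrt{L/\mu})$ (Beck & Teboulle, 2009). Its standard estimate holds with any feasible comparison point, and choosing $x_0$ gives $f(x_i)\le f(x_0)$. So the worst-case halving time of this class jumps at the threshold, from $O(1/(2-\kappa))$ to $\Theta(\sqrt{L/\mu})$.

Our main result allows the objective to increase freely.

**Theorem 4** (Arbitrary step sizes). *For all integers $J,B\ge2$ there is a consistent problem over a polytope, with diagonal $A$ and*
$$\kappa\le CJ,\qquad \log(L/\mu)\le CBJ\log J,$$
*on which PGD has halving time at least $B^{J-1}$ for every sequence of step sizes. On the same problem, the averaged iteration of Theorem 1(b) has halving time $O(J)$.*

To restate this, prescribe bounds $\kappa\le\bar\kappa$ and $L/\mu\le\ell$, where $\bar\kappa\ge2C$ and $\log\ell\ge2\bar\kappa\log\bar\kappa$. Taking $J=\lfloor\bar\kappa/C\rfloor$ and $B=\lfloor\log\ell/(\bar\kappa\log\bar\kappa)\rfloor$ gives a halving time of at least
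$$\left(\frac{\log\ell}{\bar\kappa\log\bar\kappa}\right)^{\bar\kappa/(6C)}.$$
When $\bar\kappa$ is of order $\log\ell/\log\log\ell$, this is $\ell^{\,\Omega(1/\log\log\ell)}$. Averaging then needs only $O(\log\ell)$ iterations.

The construction behaves like a counter, in the spirit of Klee and Minty (1972). It has $J$ levels of coordinates with increasing curvature, all sharing one budget constraint. A level resting at its lower bounds competes for the budget and prevents the preceding level from rising. Lifting it takes many steps, and a step long enough to move the preceding level usually undoes this work.

The main difficulty is that the step sizes may depend on the problem. A step $1/\lambda$ annihilates an eigendirection exactly, and the multiplier of the budget constraint gives further control. Lemma 2 shows that such tuning cannot save many steps.

### 3.2. Explicit Bounds for Gaussian and Count Sketches

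**Proposition 1.** *Let $\kappa<2$, and run GPIS in the form (2) with $\eta_i=1/\mu_c$ and $\beta_i=0$. If $D(S_i,A\mathcal C)\le(2-\kappa)/24$, then each Hessian-sketch outer loop, with any positive number of inner iterations, multiplies $\|x-x^\star\|$ by at most $\kappa/2$.*

Let $S$ have independent standard normal entries, and let $\mathcal W$ be the Gaussian width of the unit vectors of $\Omega$. Gordon's (1988) inequality states that, with probability at least $1-2e^{-t^2/2}$, every such vector satisfies $|\|Sv\|-b_m|\le\mathcal W+t$. Here $b_m=\mathbb E\|Sv\|\in[\sqrt{m-1},\sqrt m]$. On this event, for $\epsilon\le1$,
$$m\ge9(\mathcal W+t+1)^2/\epsilon^2\quad\Longrightarrow\quad D(S,\Omega)\le\epsilon.$$
Thus the sketch size in Proposition 1 is governed by the width of $A\mathcal C$. Theorem 2 applies with probability at least $1-2Ne^{-d}$ once $m\ge Cd^2/\delta^2$.

Theorems 3 and 4 concern exact gradients. They apply to GPIS with any sketch if it uses one inner iteration per outer loop and omits the classical-sketch phase. They also apply, with inner loops of any length, when the sketches are exact on $\operatorname{range}A$. Our matrices can be padded with zero rows, and a Count Sketch is then exact unless two of the $d$ nonzero rows collide. This has probability at most $d^2/(2m)$ per sketch.

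## 4. An Example with a Sparse Solution

For fixed steps the threshold already appears on the $\ell_1$ ball, the constraint used in the step-size experiment of Tang et al. (2017a).

**Proposition 2.** *Let $d\ge2$, $\kappa>1$ and $b=(0,1,\dots,1)^T$. Let $\mathcal K$ be the unit $\ell_1$ ball, and set*
$$A^TA=I+\frac{(\kappa-1)d}{d-1}\,bb^T,\qquad x^\star=e_1,\qquad y=Ax^\star,\qquad x_0=\frac b{d-1}.$$
*Then $\mu_c=1$ and the restricted condition number is $\kappa$. If $\kappa\le2$, PGD with step $1$ multiplies the error norm by exactly $\kappa-1$ at every iteration. If $\kappa>2$, PGD with any fixed step has halving time at least $(\kappa-2)d/8$.*

The iterates bounce between two faces of the ball. When $d$ is large, consecutive errors are almost parallel, but their difference points along the direction of largest curvature, which lies outside $\mathcal C$. Each projection then gives back some of the progress made by the gradient step. For $\kappa>2$ and all but very short steps, it gives back all of it.

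## 5. Conclusions

Step sizes alone give gradient projection a worst-case rate governed by the tangent cone when $\kappa<2$, and they fail to do so when $\kappa>2$. For large $\kappa$, PGD with the best possible steps can be exponentially slower than its averaged version.

Several questions remain. We have not settled arbitrary step sizes at exactly $\kappa=2$. We do not know whether Theorem 4 is tight or whether it extends to momentum. Theorems 2–4 use specially constructed sets and do not keep the Gaussian width of $A\mathcal C$ bounded. On the $\ell_1$ ball our lower bound covers only fixed steps.

## References

- Agarwal, A., Negahban, S. and Wainwright, M. J. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Annals of Statistics*, 2012.
- Allen-Zhu, Z., Hazan, E., Hu, W. and Li, Y. Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. *NeurIPS*, 2017.
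- Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.
- Bok, J. and Altschuler, J. M. Accelerating proximal gradient descent via silver stepsizes. *COLT*, 2025.
- Garg, R. and Khandekar, R. Gradient descent with sparsification. *ICML*, 2009.
- Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- Goujaud, B., Taylor, A. and Dieuleveut, A. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.
- Klee, V. and Minty, G. J. How good is the simplex algorithm? *Inequalities III*, 1972.
- Ma, J. and Chen, Y. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
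- Oymak, S., Recht, B. and Soltanolkotabi, M. Sharp time–data tradeoffs for linear inverse problems. arXiv:1507.04793, 2015.
- Pilanci, M. and Wainwright, M. J. Iterative Hessian sketch. *JMLR*, 2016.
- Pliss, V. A. On a conjecture of Smale. *Differentsial'nye Uravneniya*, 1972.
- Tang, J., Golbabaee, M. and Davies, M. Gradient projection iterative sketch for large-scale constrained least-squares. *ICML*, 2017a. arXiv:1609.09419.
- Tang, J., Golbabaee, M. and Davies, M. Exploiting the structure via sketched gradient algorithms. arXiv:1705.05348, 2017b.
- Ye, Y. and Liu, K. Improved gradient descent lower bounds beyond Nesterov. arXiv:2609.02855, 2026.

## 6. Supplementary Materials

### 6.1. The proofs for Theorem 1 and Proposition 1

Scale so that $\mu_c=1$, and put $Q(u,v)=u^T(A^TA-I)v$. On $\mathcal C$ we have $0\le Q(v,v)\le(\kappa-1)\|v\|^2$. For $u,v\in\mathcal C$, convexity of the cone gives $Q(u+tv,u+tv)\ge0$ for all $t\ge0$. Hence
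$$-Q(u,v)\le\sqrt{Q(u,u)Q(v,v)}. \tag{5}$$

For $x\in\mathcal K$, let $p=\mathcal P_{\mathcal K}(x-\nabla f(x))$, $u=x-x^\star$, $v=p-x^\star$ and $g=\nabla f(x^\star)$. Optimality of $x^\star$ gives $g^Tu\ge0$ and $g^Tv\ge0$. The projection inequality, tested at $x^\star$, reads
$$\|v\|^2+g^Tv+Q(u,v)\le0. \tag{6}$$

**Part (a).** Set $s^2=(\kappa-1)Q(u,u)$. By (5) and (6), $\|v\|^2+g^Tv\le s\|v\|$. Therefore $\|v\|\le s\le(\kappa-1)\|u\|$, and
$$F(p)=g^Tv+\tfrac12\|Av\|^2\le s\|v\|-(1-\tfrac\kappa2)\|v\|^2\le\tfrac\kappa2s^2.$$
The last step holds because the preceding expression increases in $\|v\|$ on $[0,s]$. Since $Q(u,u)\le(1-1/\kappa)\|Au\|^2$, we obtain $F(p)\le(\kappa-1)^2F(x)$.

**Part (b).** Let $x^+=(1-\omega)x+\omega p$. Expanding the quadratic and using (6),
$$\begin{aligned}
\frac{F(x^+)-(1-\omega)F(x)}{\omega}
&=g^Tv+u^TA^TAv-\tfrac12\|Au\|^2+\tfrac\omega2\|A(v-u)\|^2\\
&\le u^Tv-\|v\|^2-\tfrac12\|Au\|^2+\tfrac16\|Au\|^2+\tfrac16\|v\|^2\\
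&\le\|u\|\|v\|-\tfrac56\|v\|^2-\tfrac13\|u\|^2\le0.
\end{aligned}$$

**Proposition 1.** Write $D=D(S_i,A\mathcal C)$ and $\Delta=S_i^TS_i/m-I$. For unit vectors $q,q'\in A\mathcal C$, applying the distortion bound to $q$, $q'$ and $q+q'$ gives $|q^T\Delta q'|\le3D$.

Let $a=a_i-x^\star$. The sketch adds $v^TE_i(u-a)$ to the left side of (6), so
$$\|v\|\le(\kappa-1)\|u\|+3D\kappa(\|u\|+\|a\|).$$
If $\|u\|\le\|a\|$, this gives $\|v\|\le\frac\kappa2\|a\|$. Each outer loop starts with $u=a$, and induction completes the proof. ∎

### 6.2. The common form of the hard problems

Write $x=(r,w)$ with $r$ a scalar. Let $\operatorname{av}$ denote the average over the coordinates of $w$, with products taken coordinatewise. Given $\theta>0$ and a symmetric matrix $\Lambda\succeq I$, define
$$\langle x,x'\rangle=rr'+\theta\operatorname{av}[w\cdot\Lambda^{-1}w'],\qquad f(x)=\tfrac12r^2+\tfrac\theta2\operatorname{av}[w^2].$$
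Norms, gradients and projections refer to this inner product. In orthonormal coordinates this is least-squares with $A=\operatorname{diag}(1,\Lambda^{1/2})$ and $y=0$. Thus $\mu=1$, $L=\|\Lambda\|$, and
$$\nabla f(r,w)=(r,\Lambda w),\qquad \langle\nabla f(x),x'\rangle=rr'+\theta\operatorname{av}[ww'].$$

Each set below contains $x^\star=0$ and $(1,0)$, so $\mu_c=1$. If $\operatorname{av}[w^2]\le\rho r^2$ on $\mathcal K$, then $\kappa\le1+\theta\rho$. A translation moves $x_0$ to the origin if desired.

**Lemma 1.** *Let $x^+=\mathcal P_{\mathcal K}(z-g)$. Suppose that $\langle g,v\rangle\le0$ and that $x^++sv\in\mathcal K$ for some $s>0$. Then $\langle x^+,v\rangle\ge\langle z,v\rangle$.*

*Proof.* The projection inequality gives $\langle x^+-z+g,v\rangle\ge0$. ∎

### 6.3. The proof for Theorem 2

Let $w\in\mathbb R^M$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$, where
$$M=\lceil8N/\delta\rceil,\qquad\theta=1+\delta,\qquad\epsilon=\frac{\delta}{8N^2},\qquad\lambda_j=(12/\epsilon)^j.$$
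Take $\mathcal K=\{|w_j|\le r\le1\text{ for all }j\}$ and $x_0=(1,\mathbf 1)$. Then $\kappa\le2+\delta$.

Fix a run. Call an index $j$ *spoiled* if $\epsilon/4<\eta_i\lambda_j<3$ for some $i<N$. Each step spoils at most one index, so at most a fraction $\delta/8$ of the indices is spoiled. We prove by induction that, for $0\le i\le N$ and all unspoiled $j$,
$$r_{i-1}-r_i\le i\epsilon,\qquad |w_{i-1,j}|-|w_{i,j}|\le i\epsilon. \tag{7}$$

This holds at $i=0$. Assume it up to some $i<N$, and write $z_i=(\bar r,\bar w)$. Summing (7) gives, for unspoiled $j$,
$$r_i-i\epsilon\le\bar r\le1+\delta/8,\qquad |\bar w_j|\ge|w_{i,j}|-i\epsilon\ge1-\delta/8.$$
Also $|\bar w_j|\le3$ for every $j$.

Define $e$ by $\nabla f(e)=E_i(z_i-a_i)$. Since $\|Ax\|\le\sqrt3$ on $\mathcal K$, we have $\|Ae\|\le4\sqrt3\,D(S_i,\operatorname{range}A)$. Hence every $(r,w)$-coordinate of $e$ has absolute value at most $\delta/8$. For $v=(1,-\operatorname{sign}\bar w)$,
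$$\langle\nabla f(z_i+e),v\rangle\le1+\tfrac\delta2-(1+\delta)\big(1-\tfrac\delta8\big)^2\le0.$$
If $r_{i+1}<1$, Lemma 1 applies and yields $r_{i+1}\ge\bar r-4\theta/\lambda_1\ge\bar r-\epsilon$. This proves the first inequality of (7) at $i+1$. That inequality is trivial if $r_{i+1}=1$.

Given $r_{i+1}$, the projection clips each coordinate separately:
$$|w_{i+1,j}|=\min\big\{r_{i+1},\ |\bar w_j-\eta_i\lambda_j(\bar w_j+e_j)|\big\}.$$
The first term is at least $|w_{i,j}|-(i+1)\epsilon$, because $r_i\ge|w_{i,j}|$. For unspoiled $j$, the second term is at least $|\bar w_j|-\epsilon$ when $\eta_i\lambda_j\le\epsilon/4$. It is at least $2|\bar w_j|-3/8\ge|\bar w_j|$ when $\eta_i\lambda_j\ge3$. This completes the induction.

Consequently $r_i\ge7/8$ for $i\le N$, whereas $\|x_0\|^2\le1+2/\lambda_1<2$. ∎

### 6.4. The proof for Theorem 3

We use a version of the classical tridiagonal chain (Nesterov, 2004). Let $M=\lceil2N/\delta\rceil$, and define the symmetric matrix $G$ by
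$$w^TGw=w_1^2+\sum_{j<M}(w_{j+1}-w_j)^2.$$
Then $M^{-2}I\preceq G\preceq4I$. Set $\theta=1+\delta$, $\lambda_0=32/\delta$ and $\Lambda=I+\lambda_0M^2G$. Take
$$\mathcal K=\big\{\sqrt{\operatorname{av}[w^2]}\le r\big\},\qquad x_0=(1,\theta^{-1/2}\mathbf 1).$$
Thus $\kappa\le2+\delta$, $L\le1+128M^2/\delta$ and $f(x_0)=1$.

Let $V_i=\{(r,w):w_j=r/\sqrt\theta\text{ for all }j>i\}$. Then $x_0\in V_0$ and $\nabla f(V_i)\subset V_{i+1}$. Fix $i<N$, and assume inductively that $x_j\in x_0+\nabla f(V_{j-1})$ for $1\le j\le i$. By (3), $p_i=x_0-\nabla f(q)$ for some $q=(r,w)\in V_i$. This vector satisfies
$$\operatorname{av}[w^2]\ge(1-N/M)\,r^2/\theta\ge r^2/\theta^2.$$

Put $v=(1,-w/\sqrt{\operatorname{av}[w^2]})$, or $v=(1,0)$ if $w=0$. Then $v\in\mathcal K$ and $\langle\nabla f(q),v\rangle\le0$. Since $\mathcal K$ is a convex cone, Lemma 1 gives $\langle x_{i+1},v\rangle\ge\langle x_0,v\rangle$.

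Every $x'=(r',w')\in\mathcal K$ satisfies $|\langle x',v\rangle-r'|\le\theta r'/\lambda_0$. Therefore
$$r_{i+1}\ge\frac{1-\theta/\lambda_0}{1+\theta/\lambda_0}\ge1-\frac\delta8.$$
If $x_{i+1}$ were on the boundary of $\mathcal K$, we would have $f(x_{i+1})=\frac12(2+\delta)r_{i+1}^2>1$, contrary to the hypothesis. So $x_{i+1}$ is interior and equals $p_i$, which continues the induction.

Hence $r_i\ge7/8$ for $i\le N$, while $\|x_0\|^2\le1+1/\lambda_0<2$. ∎

### 6.5. The proof for Theorem 4

#### 6.5.1. Construction

Let $C_0\ge13$ be an absolute constant, fixed below. Put
$$N=B^{J-1},\quad U=100J,\quad\gamma=1/U,\quad\Gamma=U^{11},\quad h=C_0B\log U,\quad M=\lceil100N+h\rceil.$$
The coordinates of $w$ are indexed by triples $(k,\lambda,c)$. The *level* $k$ ranges over $1,\dots,J$. With $c_k=1+6k\gamma$, the other two indices range over
$$\lambda\in\{e^{(2k-1+j/M)h}:0\le j<M\},\qquad c\in\{c_k+j\gamma/M:0\le j<M\}\subset[1,1.1].$$
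The $M$ coordinates with the same $(k,\lambda)$ form a *bundle*. The matrix $\Lambda$ is diagonal with entries $\lambda$, and $\theta=2$. The polytope $\mathcal K$ is defined by
$$0\le r\le1,\qquad\operatorname{av}[w]\le r,\qquad -c\min(2r,1)\le w_{k,\lambda,c}\le Uc\min(2r,1).$$
The starting point has $r=1$ and $w_{k,\lambda,c}=-c$.

On $\mathcal K$ each coordinate satisfies $(w+4r)(4Ur-w)\ge0$. Averaging gives $\operatorname{av}[w^2]\le20Ur^2$, so $\kappa\le1+40U$. Also $\log L\le2Jh$. Since $f(x_0)<2$ and $1\le\|x_0\|^2<2$, Theorem 1(b) gives the claim about averaging.

#### 6.5.2. Reduction to a clipped recursion

Fix any step sizes. Step $i$ takes $x_i$ to $x_{i+1}$. Let $T$ be the first time at which a level-1 coordinate exceeds $-1/2$, with $T=\infty$ if there is none.

Let $v$ have $r$-component $1$, entries $J$ on level 1, and zeros elsewhere. For $i<T$ we have $\langle\nabla f(x_i),v\rangle\le r_i-1\le0$. The only constraints that can obstruct the direction $v$ are $r\le1$ and the bounds $w\le Uc$ on level 1.

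By Lemma 1, $\langle x_{i+1},v\rangle\ge\langle x_i,v\rangle$ unless $r_{i+1}=1$ or a level-1 coordinate of $x_{i+1}$ equals $Uc$. The latter event forces $i+1=T$ and $r_T\ge1/2$. On $\mathcal K$ we have $|\langle x,v\rangle-r|\le4Ue^{-h}\le1/20$. So, apart from that event, $\langle x_i,v\rangle\ge19/20$ by induction. Hence
$$r_i\ge9/10\quad(i<T),\qquad r_T\ge1/2\quad\text{if }T<\infty.$$
The halving time is therefore at least $T$. **Assume for a contradiction that $T<N$.** From now on all steps have index less than $T$.

Since $r_{i+1}\ge1/2$, the optimality conditions for the projection give a multiplier $\pi_i\ge0$, common to all coordinates, such that each coordinate obeys
$$w_{i+1}=\operatorname{clip}_{[-c,\,Uc]}\big(w_i-u_i(w_i+\pi_i)\big),\qquad u_i=\eta_i\lambda. \tag{8}$$
A coordinate is *clipped* when the argument in (8) lies outside $[-c,Uc]$. We regard the starting point as the result of a step $-1$ that clips every coordinate from below.

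Put $\tau_k=c_k+2\gamma<2$. Step $i$ is *$k$-open* if $\pi_i<\tau_k$, and *$k$-closed* otherwise. A $k$-closed step cannot raise a level-$k$ coordinate. A $k$-open step raises it by at most $2u_i$. Define the weighted count
$$Z_k=\sum_{i\ k\text{-open}}\min\{1,\ U\eta_ie^{2kh}\}.$$
Some level-1 coordinate rises by more than $1/2$, so $Z_1\ge1$. Also $Z_J\le T$. It remains to prove
$$Z_k\ge BZ_{k-1}\qquad(2\le k\le J), \tag{9}$$
which gives the contradiction $T\ge B^{J-1}=N$.

Fix $k\ge2$. Below, "open" and "closed" refer to this $k$.

#### 6.5.3. Most long steps reset a bundle

For a given level-$k$ bundle, a step is *long* if $u_i\ge\Gamma$ and *short* otherwise. A long step is a *reset* if it clips at least half of the bundle. Set
$$\Theta=4\log U,\qquad\phi(u)=\log\Big(1+\frac{9Uu}{|1-u|}\Big).$$

**Lemma 2.** *Fix a level-$k$ bundle with $u_i\ne1$ for all $i$. Every closed long step clips the whole bundle from below. The number of open long steps that are not resets is at most*
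$$\Theta^{-1}\sum_{i\text{ open and short}}\phi(u_i).$$

*Proof.* Use the variable $\zeta=w+\tau_k\in[\gamma,3U]$. Before clipping, step $i$ acts by
$$\Phi_i(\zeta)=(1-u_i)\zeta+u_i(\tau_k-\pi_i).$$
For a closed step with $u_i>1$ this is negative, which proves the first claim.

Call an open step with $u_i>1$ a *reversal*. Only reversals can clip from above. Any other step either preserves order before clipping or clips the whole bundle from below.

*Stretching.* Measure distance between coordinates by differences of $\log\zeta$. Where both $\zeta$ and $\Phi_i(\zeta)$ lie in $[\gamma,3U]$, the local stretching factor is $|1-u_i|\zeta/\Phi_i(\zeta)$. This is at least

- $1$ for a closed step, since $\Phi_i(\zeta)\le(1-u_i)\zeta$;
- $(1+2Uu_i/|1-u_i|)^{-1}$ for an open step, since $\Phi_i(\zeta)\le|1-u_i|\zeta+2u_i$;
- $(\Gamma-1)/(3U^2)\ge e^{2\Theta+1}$ for an open long step.

Define $g_i=0$ for closed steps, $g_i=-\phi(u_i)$ for open short steps, and $g_i=2\Theta$ for open long steps. The stretching factor is always at least $e^{g_i}$. For reversals it is at least $e^{g_i+1}$, because $e(1+2z)\le1+9z$ for $z\ge1$. Steps other than reversals have $g_i\le0$.

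*Separation.* Let $t$ be an open long step, and consider the coordinates that it does not clip. For each one, record the side of its most recent clipping. Also record the last reversal $s$ at or before that clipping, with $s=-1$ if there is none.

Take two coordinates with the same record and indices $c<c'$. Just after the last clipping of $c'$, their values differ by at least $\gamma/M$. Indeed, for an upper clipping both were clipped at step $s$. For a lower clipping, one equals $-c'$ and the other is at least $-c$. Their logarithmic distance at that moment is therefore at least $1/(3U^2M)$.

Any later clipping of $c$ occurs before the next reversal. It is a lower clipping of the larger of the two values, so it increases their distance. After step $t$, their distance is consequently at least
$$\frac1{3U^2M}\exp\Big(j+\sum_{s<i\le t}g_i\Big),$$
where $j\ge1$ is the number of reversals in $(s,t]$.

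*Counting.* Suppose $\sum_{s<i\le t}g_i\ge\Theta$ for all $-1\le s<t$. There are at most $2N$ records, and at most two for each $j$. The range of $\log\zeta$ has length $\log(3U^2)\le U$. So the number of coordinates not clipped by step $t$ is at most
$$2N+2\sum_{j\ge1}3U^3Me^{-\Theta-j}\le2N+4M/U\le M/2,$$
and $t$ is a reset.

If $t$ is not a reset, some interval $(s,t]$ must therefore have $\sum g_i<\Theta$. Suppose it contains $\nu\ge1$ open long steps. Then its open short steps satisfy $\sum\phi(u_i)>2\Theta\nu-\Theta\ge\Theta\nu$.

We finish with a covering argument of the kind used in Pliss's lemma (Pliss, 1972). Choose such an interval for the last open long step that is not a reset. Do the same for the last such step preceding this interval, and continue. The chosen intervals are disjoint and cover all the steps in question. Summing over them proves the lemma. ∎

#### 6.5.4. Level $k$ blocks level $k-1$

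Call a level-$k$ coordinate *low* if $w\le-c_k+3\gamma$ and *high* if $w\ge U/2$. Call a bundle *lifted* if more than half of its coordinates are neither low nor high. Call a step *heavy* if it is $(k-1)$-open and long for every level-$k$ bundle.

**Lemma 3.** *If step $t$ is heavy, at least $76\%$ of the level-$k$ bundles are lifted at time $t$.*

*Proof.* At all times $w\ge-2$ and $\operatorname{av}[w]\le1$. By Markov's inequality, at most a fraction $6J/U=6\%$ of level $k$ is high.

At a heavy step, $\pi_t<\tau_{k-1}=c_k-4\gamma$. A low coordinate thus has $w+\pi_t<-\gamma$, and (8) sends it to $Uc$, which is high. Hence at most $6\%$ of the level is low at time $t$, and at least $88\%$ is neither low nor high. If $p$ is the fraction of lifted bundles, then $p+(1-p)/2\ge0.88$. ∎

For a bundle and a heavy step $t$, let $s$ be the last long step before $t$. If there is none, take $s=-1$ and regard it as a closed reset.

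**Lemma 4.** *If the bundle is lifted at time $t$, then at least one of the following holds:*

1. *Step $s$ is open and is not a reset.*
2. *The open steps $i$ with $s<i<t$ satisfy $\sum u_i>\gamma$.*
3. *Step $s$ is open, and $\Sigma:=\lambda\sum_{s<i<t}\eta_i(1+\pi_i)$ lies in $(1/4,\Gamma)$.*

*Proof.* Suppose none holds. Then step $s$ clips at least half of the bundle. Between times $s+1$ and $t$, each coordinate moves upward by at most $2\gamma$ in total. So a coordinate that touches its lower bound in this period is low at time $t$.

It remains to consider a coordinate clipped from above at step $s$. In this case $s$ is open, so $\Sigma\le1/4$ or $\Sigma\ge\Gamma$.

If $\Sigma\le1/4$, the coordinate descends by at most $\sum u_i(2U+\pi_i)\le2U\Sigma\le U/2$. It is still high at time $t$.

If $\Sigma\ge\Gamma$, note that the open steps contribute at most $3\gamma$ to $\Sigma$. At a closed step,
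$$w+\pi_i\ge\gamma+\pi_i-\tau_k\ge\gamma(1+\pi_i)/3.$$
If the coordinate never touched its lower bound, its net descent would be at least $\gamma(\Gamma-3\gamma)/3-2\gamma>3U$, which is impossible. So it is low at time $t$.

Thus at least half of the bundle is low or high, and the bundle is not lifted. ∎

#### 6.5.5. Counting the steps

Let $H$ be the number of heavy steps. For each step $i$, discard the level-$k$ bundle with the largest $\lambda\le1/\eta_i$ and the one with the smallest $\lambda>1/\eta_i$, when they exist. This removes at most $2N\le M/50$ bundles, and Lemma 2 applies to all the others. By Lemma 3, there remain at least $0.74MH$ pairs of a heavy step and a bundle lifted at that time. We bound the number of these pairs using Lemma 4.

*Cases 1 and 2.* Heavy steps are long. For a fixed bundle, the intervals $[s,t)$ belonging to different heavy steps are therefore disjoint. By Lemma 2, the number of heavy steps in these two cases is at most $\sum_{i\text{ open}}\psi(\eta_i\lambda)$, where
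$$\psi(u)=\big(\phi(u)/\Theta+\min\{1,Uu\}\big)\mathbf 1_{u<\Gamma}.$$
This function increases on $(0,1)$ and is nonincreasing on $(1,\infty)$. It satisfies
$$\psi(u)\le2Uu\quad(u\le\gamma),\qquad\psi(u)\le2+\log^+\frac{u}{|1-u|}\quad(\gamma<u<\Gamma).$$
The last logarithm is integrable on $(0,\infty)$ against $du/u$. Hence, for every $z>0$,
$$\int_0^z\psi(u)\frac{du}u\le C\log U\cdot\min\{1,Uz\}.$$

The values of $\log\lambda$ have spacing $h/M$. Compare each retained term with the integral over the adjacent grid interval on the side toward $u=1$. Since the two grid points next to $1$ were discarded, these intervals are disjoint and do not cross $1$. We obtain
$$\sum_{\lambda\text{ retained}}\psi(\eta_i\lambda)\le\frac Mh\int_0^{\eta_ie^{2kh}}\psi(u)\frac{du}u.$$
Summing over the open steps, cases 1 and 2 account for at most $CMZ_k(\log U)/h$ pairs.

*Case 3.* Here $s$ is open and long for some bundle, so it contributes $1$ to $Z_k$. It determines $t$, which must be the first heavy step after $s$. The condition on $\Sigma$ then allows at most $1+M\log(4\Gamma)/h$ values of $\lambda$. Since $M\ge h$, this case also accounts for at most $CMZ_k(\log U)/h$ pairs.

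The constants in these bounds do not depend on $C_0$. As $h=C_0B\log U$, a sufficiently large absolute constant $C_0$ gives
$$H\le\frac{Z_k}{2B}.$$

Finally, every $(k-1)$-open step is $k$-open. If such a step is not heavy, then $\eta_i<\Gamma e^{-(2k-1)h}$, so its contribution to $Z_{k-1}$ is at most
$$U\eta_ie^{(2k-2)h}\le U\Gamma e^{-h}\min\{1,U\eta_ie^{2kh}\}\le\frac1{2B}\min\{1,U\eta_ie^{2kh}\}.$$
Each heavy step contributes at most $1$. Therefore $Z_{k-1}\le H+Z_k/(2B)\le Z_k/B$. This proves (9) and Theorem 4. ∎

### 6.6. The proof for Proposition 2

The tangent cone is $\{(-r,\xi):\|\xi\|_1\le r\}$. Its vectors satisfy $(b^Tv)^2\le\frac{d-1}d\|v\|^2$, with equality at $v=x_0-x^\star$. Also $b^Tv=0$ at $v=-e_1$. Thus $\mu_c=1$ and $L_c=\kappa$.

By symmetry the iterates have the form $(1-r,\frac w{d-1}\mathbf 1)$, with squared error $r^2+w^2/(d-1)$. In the $(r,w)$ plane with this norm, $\mathcal K$ is the rhombus with vertices $(0,0)$, $(2,0)$ and $v_\pm=(1,\pm1)$. The run starts at $v_+$.

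With $L=1+(\kappa-1)d$, the gradient step maps $v_+$ to $p=(1-\eta,1-\eta L)$, and
$$\frac{\langle p,v_-\rangle}{\|v_-\|^2}=q:=1-\frac2d+\eta\Big(\kappa-2+\frac2d\Big).$$

Suppose $\kappa\le2$ and $\eta=1$. Then $q=\kappa-1\in(0,1]$, and $p$ lies beyond the edge from $(0,0)$ to $v_-$. So PGD maps $\rho v_\pm$ to $(\kappa-1)\rho v_\mp$ for every $\rho\in[0,1]$.

Now suppose $\kappa>2$, and set $\eta_*=2/((\kappa-2)d+2)$. If $\eta\ge\eta_*$, then $q\ge1$ and
$$\langle p-v_-,\ (2,0)-v_-\rangle=\frac{2-\eta\kappa d}{d-1}\le0.$$
Hence $p$ projects onto $v_-$, and the iterates alternate between $v_+$ and $v_-$ forever.

If $\eta<\eta_*$, we use that projection onto the $\ell_1$ ball shrinks each coordinate toward zero. This gives $(1-\eta)r_i\le r_{i+1}\le1$, so $r_i\ge1-i\eta_*$. Halving the error requires $r_i\le1/\sqrt2$, and therefore $i\ge(\kappa-2)d/8$. ∎
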